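# LOWER BOUNDS FOR DYNAMIC LOCAL SEARCH UNDER DISTANCE DECREASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent algorithm keeps a $(k,z)$-clustering of $n$ weighted points approximately locally optimal while distances decrease, using $\tilde O(kn^2)$ total time and $\tilde O(nk)$ memory. Its invariant is that no swap lowers the cost by a $\delta/k$ fraction. We show that in several regimes the factor $k$ cannot be removed without giving up this invariant.

Our first bound is unconditional. Call an algorithm *lazy* if, like the known one, it moves centers only when the invariant fails. For $k$ between a large constant and $\sqrt n$, every lazy algorithm with $\tilde O(nk)$ memory makes $\tilde\Omega(kn^2)$ distance queries. If the triangle inequality is relaxed by any constant $\rho>1$, then at $k=\sqrt n$ this holds without laziness.

With unlimited memory and $k$ polynomial in $n$, we prove a time bound of $(kn^2)^{1-o(1)}$ for lazy algorithms under the OMv hypothesis. Under the tensor versions of OMv, it holds for all algorithms when $k\ge\sqrt n$ and $\rho>1$, and in true metrics when $k=\Omega(n^{z/(2z-1)})$. Some restriction is necessary: on the same class of inputs, a randomized non-lazy algorithm runs in $\tilde O(n^2)$ time for $k\le n^{1/4}$.

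## 1 INTRODUCTION

When a network gains links, its nodes move closer together, and a clustering computed earlier may become poor. Anonymous (2027) model this by fixing the points and letting an adversary decrease their distances. They run a single local search through the whole update sequence. Decreases never raise the cost, so only $\tilde O(k)$ significant swaps occur, and the total time is $\tilde O(kn^2)$.

They ask whether a constant-factor approximation can be maintained in time $\tilde O(n^2)$. A tempting route is to keep the local search and improve its data structure. Their algorithm rereads all $n^2$ distances after every swap, although only one center has moved. One could also choose swaps differently, or jump directly to another local optimum. This leads to our question: *how expensive is it to keep any solution approximately locally optimal, by any method?*

### 1.1 Terminology and Problem Statement

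**Clustering.** Fix constants $z\ge1$ and $\rho\ge1$, and a rational constant $\delta\in(0,1/10]$. Let $P$ be a set of $n$ weighted points in a *$\rho$-metric*, meaning that $\mathrm d(p,q)\le\rho(\mathrm d(p,r)+\mathrm d(r,q))$. Write $\varphi:=\mathrm d^z$. A *solution* is a set $C\subseteq P$ of $k$ centers, and $\mathrm{cost}(C):=\sum_p\mathrm{wt}(p)\varphi(p,C)$.

A *swap* replaces $x\in C$ by $y\notin C$, giving $C_{xy}$. Its *gain* is $\mathrm{cost}(C)-\mathrm{cost}(C_{xy})$. The gains of all swaps form the *swap table*.

**Definition 1.1.** *A solution $C$ is* stable *if every swap has gain less than the* threshold *$\frac\delta k\mathrm{cost}(C)$. An algorithm is* lazy *if it changes its solution only after an update that makes this solution unstable.*

**Definition 1.2.** *An instance with an update sequence is a* simple input *if:*

- *the weights are positive integers bounded by a fixed polynomial in $n$;*
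- *on pairs of distinct points, $\varphi$ takes at most four values overall, all polynomially bounded positive integers;*
- *each update decreases one distance and leaves a $\rho$-metric, and no pair is updated twice.*

**Algorithms.** An algorithm may be randomized. On each fixed input, with probability at least $9/10$, it must hold a stable solution at all times. In the *$S$-bit model*, it receives updates for free, can query current distances, and keeps at most $S$ bits between updates, including its solution. Computation, preprocessing and access to a random string are free in this model.

On simple inputs, the algorithm of Anonymous (2027) can skip its rounding of distances, which only serves to limit the number of updates per pair. It then maintains a stable solution deterministically and lazily, with $O(nk)$ words of memory and $\tilde O(kn^2)$ total time.

### 1.2 Our Contributions

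Our first result uses no hardness assumption.

**Theorem 1.3.** *There are constants $k_0,c_1>0$ with the following property. Let $k_0\le k\le\sqrt n$ and $S\ge nk$. Every algorithm that maintains a stable solution in the $S$-bit model makes, on some simple input, an expected number of distance queries after preprocessing that is:*

- *(a) $\Omega\big(k^2n^3/(S\log n)\big)$, if the algorithm is lazy and $S\le c_1n^2$;*
- *(b) $\Omega\big(k^4n^2/(S\log n)\big)$, if $\rho>1$ and $S\le c_1nk^2$.*

For $S=\tilde O(nk)$, part (a) gives $\tilde\Omega(kn^2)$, and so does part (b) at $k=\lfloor\sqrt n\rfloor$. Both match the known algorithm. Part (b) applies in particular to $\rho=1+\frac1{16z}$, the value for which that algorithm is stated.

An algorithm with unlimited memory can store all distances, so for such algorithms we bound the time conditionally. In the $\mathrm{OuMv}_r$ problem, a set $M\subseteq[m]^r$ is preprocessed. Each online query gives sets $U_1,\dots,U_r\subseteq[m]$ and asks whether $U_1\times\dots\times U_r$ meets $M$.

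The *$\mathrm{OuMv}_r$ hypothesis* (Jin & Xu, 2022, Hypothesis 1.4) says that, for all $\gamma,\epsilon>0$, no algorithm with polynomial preprocessing answers $m^\gamma$ queries in time $O(m^{\gamma+r-\epsilon})$. We assume it for bounded-error algorithms. The case $r=2$ is equivalent to the OMv hypothesis (Henzinger et al., 2015).

Set $\nu:=1$ if $\rho>1$, and $\nu:=1-1/z$ if $\rho=1$.

**Theorem 1.4.** *Fix $\kappa\in(0,1]$ and $\epsilon>0$, and let $k=\lfloor n^\kappa/2\rfloor$. Consider algorithms with polynomial preprocessing that maintain a stable solution on simple inputs.*

- *(a) Under the OMv hypothesis, no lazy algorithm has total update time $O(kn^{2-\epsilon})$.*
- *(b) If the $\mathrm{OuMv}_r$ hypothesis holds for every $r$, no algorithm has total update time $O\big(kn^{1-\epsilon}\min\{n,k^{1+\nu}\}\big)$.*

Part (b) is tight for $\kappa\ge1/2$ when $\rho>1$. In true metrics it is tight for $\kappa\ge z/(2z-1)$, which means $\kappa\ge2/3$ for $k$-means and $\kappa=1$ for $k$-median.

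The same construction shows that the $O(n\log n)$ update time of the known swap table structure is essentially optimal.

**Corollary 1.5.** *Under the OMv hypothesis, and for $k$ and $\epsilon$ as above, the best gain of a fixed solution cannot be maintained under distance decreases with polynomial preprocessing and worst-case update time $O(n^{1-\epsilon})$.*

For small $k$, laziness cannot be dropped from our $kn^2$ bounds.

**Theorem 1.6.** *For $2\le k<n$, a randomized algorithm maintains a stable solution on every fixed simple input, with high probability, in total time $\tilde O(n^2+nk^4)$ including preprocessing. It uses $O(nk)$ words of memory.*

Our lower bounds concern stable solutions. They do not rule out a constant-factor approximation in $\tilde O(n^2)$ time. They show that, in the stated regimes, such an algorithm needs a different invariant.

## 2 RELATED WORK

**Local search for clustering.** Stability implies a constant approximation in metrics (Arya et al., 2004; Gupta & Tangwongsan, 2008). Schubert & Rousseeuw (2021) compute the swap table in $O(n^2)$ time, and Theorem 1.6 combines their decomposition with sensitivity sampling (Langberg & Schulman, 2010). Jiang et al. (2025) obtain a static constant approximation on graphs in almost-linear time. They sample swaps and use a different acceptance rule, so they do not need stability.

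**Lower bounds for clustering.** Query lower bounds are known for static approximation (Mettu & Plaxton, 2004) and under point updates (Bateni et al., 2023). Henzinger & Kale (2020) derive lower bounds for $k$-means under point updates from OMv. We know of no earlier superquadratic lower bound for clustering under distance decreases.

**Hardness of local optimality.** De Berg et al. (2021) study the fine-grained cost of finding a best local move for the traveling salesman problem. Closest in spirit is the work of Bernstein et al. (2025), who prove conditional hardness of maintaining any maximal independent set under edge insertions. Their adversary must be adaptive, whereas ours is oblivious.

**Online matrix products.** Chakraborty et al. (2018) prove tradeoffs between memory and probes for matrix-vector products, in a model similar to our $S$-bit model. Several fine-grained hypotheses have recently been refuted (Alman & Vassilevska Williams, 2026; Fischer, 2026). We know of no refutation of those in Theorem 1.4, and Theorem 1.3 does not depend on them.

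## 3 TECHNICAL OVERVIEW

### 3.1 Making Every Stable Solution Answer a Query

We place $k+1$ tight groups far apart, so that a stable solution leaves exactly one group without a center. By default this is a group $Y$ of about $n$ candidate centers, called *rows*. Moving the center of a *block* $B_j$ to a row $y$ forces that block to be served from outside. The gain of this swap encodes the size of a set intersection. Whether $Y$ contains a center then reveals whether some intersection is large.

The query is encoded by the center of a third kind of group, the *selector*. Decreases cannot be undone, so each round writes its query on a fresh selector point and makes that point slightly better than its predecessors. Letting each query dominate the earlier ones is a familiar device for partially dynamic problems (Henzinger et al., 2015). Here a round uses up an $O(1/k)$ fraction of the cost, which allows $\Omega(k)$ rounds.

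### 3.2 Why the Geometry Matters

Stability only detects relative changes of order $1/k$. With $\Theta(k)$ blocks, a block has radius about $k^{-1/z}$ relative to the distance between groups. In a true metric, its distances to an outside point can vary only by this relative amount. For $\rho>1$ they can vary by a constant factor. A block can therefore hold about $k^\nu$ individually detectable columns, which explains the exponent in Theorem 1.4(b).

A lazy algorithm reveals exactly when a gain reaches the threshold, so it is not protected by this limit.

### 3.3 From Queries to Lower Bounds

For Theorem 1.3, we encode more swap tables than the algorithm can remember. Each round activates a random one and perturbs its entries, so that stability becomes a set disjointness problem of size $\Theta(nk)$. The memory says little about the chosen table, as in the multiphase problem of Pătraşcu (2010). Each relevant bit is hidden among many distances, so recovering it is expensive.

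For Theorem 1.4(b), blocks, rows and columns are indexed by tuples of tensor coordinates. A few extra columns then select a product set of rows without exceeding the limit of Section 3.2.

## 4 CONCLUSION

In the regimes above, the factor $k$ is the price of approximate local optimality itself. Two gaps remain for non-lazy algorithms on simple inputs. For $\rho>1$ and $n^{1/4}<k<n^{1/2}$, our conditional lower bound is about $nk^3$, and the best upper bound is $\tilde O(\min\{kn^2,nk^4\})$. For metric $k$-median, our conditional lower bound is only about $nk^2$.

# APPENDIX

## A SIMULATING INTERSECTION QUERIES BY DISTANCE DECREASES

### A.1 The Intersection Game

The game has $D$ *columns* with positive integer *heights* $h(\cdot)$ summing to $H$, and an integer target $\theta\in[1,H]$. For each $(j,y)\in[K]\times[N]$, a set $X_{j,y}\subseteq[D]$ is given for preprocessing.

There are at most $T$ rounds. A round first inserts some columns into some of the sets, and then presents a *query* $V_1,\dots,V_K\subseteq[D]$. The *score* of $(j,y)$ for this query is $h(X_{j,y}\cap V_j)$. The answer is *yes* if some score is at least $\theta$.

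A play is *tame* if, at the end of every round, no query from an earlier round has a score above $\theta$ with respect to the current sets.

**Lemma A.1.** *There is a constant $c=c(z,\rho)\in(0,1/2)$ with the following property. Let $1/c\le k\le n/2$, and suppose that*
$$K,T\le ck,\qquad N\le cn,\qquad K(D+\log_2H)\le cn,\qquad H\le n^2.$$
*Consider an algorithm that maintains a stable solution, and assume one of two cases:*

- ***General case:*** *the play is tame and $H\le ck/K^{1-\nu}$.*
- ***Lazy case:*** *the algorithm is lazy.*

*Then the play can be translated online into a simple input on $n$ points, some of them designated as rows, such that:*

1. *At the end of each round, the maintained solution contains a row if and only if the answer is yes.*
2. *Round $t$ consists of $O(n)$ updates determined by $t$, then one update per insertion, then $O(n)$ updates determined by $t$ and the query.*
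3. *The weights do not depend on the sets. Each distance either does not depend on the sets or records whether one column belongs to one set.*

The rest of this section proves the lemma.

### A.2 The Instance

Set
$$A:=200K,\qquad \sigma:=A/k,\qquad u:=\Big\lfloor\min\big\{A/4,\ \max\{A^{1-1/z},(\rho-1)A\}\big\}\Big\rfloor .$$
Then $u\ge1$ and $u=\Omega(A^\nu)$. Let $\eta:=\sigma$ in the general case and $\eta:=\sigma/H$ in the lazy case. Put $W:=A/100$ and $\Lambda:=2\eta H+\sigma/2$. For small enough $c$, the assumptions give
$$\sigma\le1/28,\qquad 7\eta H/u\le1/4,\qquad 8\sigma T\le W.\tag{1}$$

**Groups.** Let $I$ be the least integer with $2^I>3H$. There are $k+1$ groups.

- **Blocks $B_1,\dots,B_K$.** Each block has a copy of every column $x$, of weight $\eta h(x)/u$. It also has *calibration points* of weights $\eta2^i/u$ for $0\le i<I$. Together these weigh $w_B\le7\eta H/u\le1/4$. An *anchor* of weight $1-w_B$ completes the block. Inside a block, $\varphi=1$.
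- **The selector $Z$.** It has *options* $s_1,\dots,s_T$ of weight $1/T$ each, three *guards* of weight $W$ each, and $T$ *price points* of weight $8\sigma$ each. An option has $\varphi=1$ to the other options and to the guards, and $\varphi\in\{1,2\}$ to each price point, initially $2$. All other pairs in $Z$ have $\varphi=2$.
- **Singletons.** There are $k-K-1$ of them, each of weight $3$.
- **The group $Y$.** It has a *marker* of weight $\sigma/u$ and $N'$ *rows* of weight $w_Y/N'$ each. Two rows have $\varphi=1$. The marker has $\varphi=2$ to each row.

We choose $N'$ so that there are exactly $n$ points. For small $c$ we have $N'\ge N$, and we put $X_{j,y}:=\emptyset$ for the extra rows. The weight $w_Y$ is defined by
$$w_Y\,(A-1+1/N')=A+u-w_B-\Lambda-(A+u-2)\sigma/u.\tag{2}$$

By (1), $w_B+\Lambda+\sigma\le u$. So the right side of (2) lies between $A-A\sigma/u$ and $5A/4$. It follows that $w_Y\ge27/28$ and $1\le\mathrm{wt}(Y)\le2$. Also $3\le\mathrm{wt}(Z)\le4W+1\le A/20$. Thus every group has weight in $[1,A/20]$.

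The weights are rationals with a polynomially bounded common denominator. Scaling them to integers does not affect stability, so we analyze the unscaled weights.

**Distances between groups.** Points in different groups have $\varphi=A+u$, except for the following pairs, which have $\varphi=A$:

- a row and an option;
- a row or option and a block point that it *covers*;
- the marker and a *retired* option.

Row $y$ covers exactly the columns $X_{j,y}$ in block $B_j$. Initially, options cover nothing and none is retired. Anchors are never covered.

**Lemma A.2.** *The distances $\mathrm d=\varphi^{1/z}$ always form a $\rho$-metric.*

*Proof.* Let $p,q,r$ be distinct. If $p$ and $q$ share a group, then $\mathrm d(p,q)\le2\le\mathrm d(p,r)+\mathrm d(r,q)$.

Otherwise $\mathrm d(p,r)+\mathrm d(r,q)\ge A^{1/z}+1$, while $\mathrm d(p,q)\le A^{1/z}(1+u/A)$. The last expression is at most $A^{1/z}+1$ if $u\le A^{1-1/z}$, and at most $\rho A^{1/z}$ if $u\le(\rho-1)A$. □

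### A.3 Structure of Stable Solutions

A group is *empty* if it contains no center. We name two kinds of solutions:

- The *idle* solution $C(s)$ consists of all anchors, all singletons and an option $s$.
- The *active* solution $C(s,j,y)$ arises from $C(s)$ by swapping the anchor of $B_j$ for a row $y$.

**Lemma A.3.** *Every stable solution is idle or active. Every idle or active solution has threshold less than $\sigma/2$.*

*Proof.* A nonempty group is served from within. So in any solution the nonempty groups together cost at most
$$K+4+A/10\le A/8.\tag{3}$$

Let $C$ be stable, with $g\ge1$ empty groups. Let $w\ge1$ be the largest weight of an empty group. Then $\mathrm{cost}(C)\le A/8+\frac54gAw\le2kAw$, so the threshold is at most $Aw/5$.

*Only one group is empty.* Suppose that $g\ge2$. Then at least $g$ centers share their group with another center. Assign each point of an empty group to a nearest center. One of these sharing centers, say $x$, receives weight at most $w$.

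Removing $x$ raises the cost of the empty groups by at most $uw$, and the cost of its own group by at most $A/10$. Adding a center in the heaviest empty group then saves at least $(A-2)w$. This swap gains at least $(0.99-0.25-0.1)Aw>Aw/5$, a contradiction. Hence $g=1$, and every other group has exactly one center.

*The empty group is $Y$ or a block.* Otherwise $w\ge3$. Moving the center of $B_1$ into the empty group would then gain at least $(A-2)w-5A/4>Aw/5$.

Any solution whose only empty group is $Y$ or a block costs at most $A/8+5A/2\le3A$. Its threshold is therefore at most $0.3\sigma$. This proves the second claim. It remains to identify the center in each group of $C$.

*The center of $Z$ is an option.* Let $\Pi\le W$ be the total weight of the price points. The cost of $Z$ is at most $1+3W+2\Pi$ with an option as center. It equals $1+4W+2\Pi$ with a guard, and is at least $1+6W$ with a price point. Guards and price points have $\varphi=A+u$ to all outside points. So replacing either by an option gains at least $W>\sigma$.

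*The center of a nonempty block is its anchor.* Switching to the anchor saves at least $3/4-1/4>\sigma$ inside the block. It does not raise the cost of the empty group: rows are served at $\varphi=A$ by the option, and the marker and the other blocks have $\varphi=A+u$ to the removed center.

*The marker is not a center.* Replacing it by any row saves at least $w_Y-2\sigma/u>\sigma$ inside $Y$, and does not raise the cost of the empty block. □

Let $\mathrm{cov}(s,j,y)$ be the weight of the points of $B_j$ covered by $s$ or $y$.

**Lemma A.4.** *The difference $G(s,j,y):=\mathrm{cost}(C(s))-\mathrm{cost}(C(s,j,y))$ satisfies*
$$G(s,j,y)=u\cdot\mathrm{cov}(s,j,y)-\Lambda-\sigma\cdot\mathbf 1[s\text{ is retired}].$$

*Proof.* Only the costs of $B_j$ and $Y$ differ. In $C(s)$ they sum to
$$w_B+Aw_Y+(A+u)\sigma/u-\sigma\cdot\mathbf 1[s\text{ is retired}].$$
In $C(s,j,y)$ they sum to
$$A+u-u\cdot\mathrm{cov}(s,j,y)+w_Y(1-1/N')+2\sigma/u.$$
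Subtract and apply (2). □

In particular, if $s$ covers nothing, then
$$G(s,j,y)\le\eta H-\Lambda\le-\sigma/2.\tag{4}$$

### A.4 Adversarial Distance Decreases

Round $t$ has three steps.

1. If $t>1$, retire $s_{t-1}$. Lower $\varphi$ to $1$ between $s_t$ and the first $t$ price points.
2. For each insertion into a set $X_{j,y}$, let row $y$ cover that column in $B_j$.
3. In each block $B_j$, let $s_t$ cover all columns outside $V_j$, together with calibration points of total weight $\frac\eta u\big(h(V_j)+H-\theta+\xi_t\big)$.

In the general case, $\xi_t:=1$. In the lazy case, $\xi_t$ is the least integer with $\eta\xi_t-\sigma/2\ge\tau_t$, where $\tau_t$ is the threshold of $C(s_t)$ after Step 1. The cost of an idle solution does not depend on any covers. So $\tau_t$ is independent of the sets and does not change in Steps 2 and 3.

By Lemma A.3, $1\le\xi_t\le H$. The integer in Step 3 therefore lies in $[0,3H]$, and its binary expansion specifies the calibration points. No pair is updated twice, so the input is simple. Items 2 and 3 of Lemma A.1 hold by construction.

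At the end of the round, the columns of $B_j$ covered by $s_t$ or $y$ have total height $H-h(V_j)+h(X_{j,y}\cap V_j)$. Lemma A.4 gives
$$G(s_t,j,y)=\eta\big(h(X_{j,y}\cap V_j)-\theta+\xi_t\big)-\sigma/2.\tag{5}$$
In later rounds, the same formula holds for the current sets, with a further $\sigma$ subtracted for retirement.

### A.5 Proof Completion of Lemma A.1

It remains to prove item 1. After Step 1 of round $t$, the selector costs at least $8\sigma$ less with center $s_t$ than with any other option. Retirement is worth only $\sigma$. Hence $C(s_t)$ is the only idle solution that can be stable.

**General case.** Here (5) reads $G(s_t,j,y)=\sigma\big(h(X_{j,y}\cap V_j)-\theta+\frac12\big)$.

If the answer is yes, then $C(s_t)$ has a swap of gain at least $\sigma/2$. So every stable solution is active.

If the answer is no, then $G(s,j,y)\le-\sigma/2$ for all $s,j,y$. For $s_t$ this follows from (5), and for later options from (4). For earlier options, tameness gives $G\le\sigma/2-\sigma$. Thus every active solution gains at least $\sigma/2$ by swapping its row for the missing anchor. So every stable solution is idle.

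**Lazy case.** Consider the moment after Step 1. Since $\eta H=\sigma$, we always have $u\cdot\mathrm{cov}\le7\sigma$. An active solution with an option $s\ne s_t$ therefore gains at least $8\sigma-7\sigma$ by switching to $s_t$. An active solution with option $s_t$ is unstable by (4). A stable solution exists, because an optimal one is stable. Hence $C(s_t)$ is the unique stable solution, and the algorithm holds it.

We now follow the swaps from $C(s_t)$ through Steps 2 and 3. There are three kinds.

- *A swap within a group.* Only $Y$ is empty afterwards, and either an option is a center or all block centers are anchors. Covers do not affect the cost of such a solution, so the gain stays below $\tau_t$.
- *A swap of an anchor for a point of $Y$.* For a row, the gain is $G(s_t,j,y)$, which can only increase during these steps. For the marker the gain is smaller, as shown in the proof of Lemma A.3.
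- *Any other swap.* The empty groups then weigh at least $\mathrm{wt}(Y)+1$. By (3), $\mathrm{cost}(C(s_t))\le A/8+A\,\mathrm{wt}(Y)+\sigma<A(\mathrm{wt}(Y)+1)$. So the gain is negative.

By (5) and the choice of $\xi_t$, the final value of $G(s_t,j,y)$ is at least $\tau_t$ exactly when the score of $(j,y)$ is at least $\theta$. If the answer is no, $C(s_t)$ stays stable throughout, and the lazy algorithm keeps it. If the answer is yes, $C(s_t)$ ends up unstable, so the algorithm holds an active solution. □

## B THE UNCONDITIONAL LOWER BOUND

### B.1 Set Disjointness

Alice holds $x\in\{0,1\}^E$ and Bob holds $\beta\in\{0,1\}^E$. They must decide whether $x_e=\beta_e=1$ for some $e$.

Define a distribution independently for each $e$. Draw a uniform bit $F_e$. If $F_e=0$, let $x_e=0$ and draw $\beta_e$ uniformly. Otherwise let $\beta_e=0$ and draw $x_e$ uniformly.

**Lemma B.1** (Bar-Yossef et al., 2004)**.** *There is an absolute constant $c_0>0$ with the following property. Suppose a protocol has public coins $R$, possibly private coins, and transcript $\Pi$, and errs with probability at most $1/10$ on every input. Then $\mathrm I(x,\beta;\Pi\mid F,R)\ge c_0|E|$ under the above distribution.*

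The original statement is for private coins. Our form follows by letting Alice draw and send $R$.

### B.2 Proof of Theorem 1.3

**Parameters.** Let $K:=\lfloor ck\rfloor$, $N:=\lfloor cn\rfloor$, $T:=\lfloor ck/2\rfloor$ and $E:=[K]\times[N]$. Let $D^*:=n/(2k)$ in part (a), and $D^*:=ck$ in part (b). Since $k\le\sqrt n$, in both parts $2T\le D^*\le n/(2k)$. Set
$$m:=\Big\lceil\frac{2S}{c_0|E|}\Big\rceil=\Theta\Big(\frac S{nk}\Big),\qquad \ell:=\Big\lfloor\frac{D^*}{4m}\Big\rfloor .$$
For small $c_1$, the upper bound on $S$ gives $\ell\ge1$. Hence $\ell=\Theta(D^*nk/S)$.

**The play.** All heights are $1$, and $\theta:=\ell+2$. The columns consist of disjoint sets $J_1,\dots,J_m$ of size $2\ell$ and further columns $f_1,\dots,f_T$. Thus $H=D\le D^*$.

For each $e\in E$ and $i\in[m]$, choose independently a uniform $\ell$-subset of $J_i$, and a uniform *pivot* among the other $\ell$ columns of $J_i$. Given vectors $x^1,\dots,x^m\in\{0,1\}^E$, the initial set $X_e$ consists of its $m$ chosen subsets, together with its $i$-th pivot whenever $x^i_e=1$.

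Round $t$ is specified by an index $i_t\in[m]$ and a vector $\beta^t\in\{0,1\}^E$:

1. *Erase:* if $t>1$, insert $f_{t-1}$ into every set that lacks it.
2. Insert $f_t$ into $X_e$ whenever $\beta^t_e=1$.
3. Query $V_j:=J_{i_t}\cup\{f_t\}$ for all $j$.

The erasure prevents the distances from recording earlier vectors $\beta^{t'}$. The score of $e$ is $\ell+x^{i_t}_e+\beta^t_e$, so the round decides disjointness of $x^{i_t}$ and $\beta^t$. No score ever exceeds $\theta$, so the play is tame. Lemma A.1 applies, in the lazy case for (a) and in the general case with $\nu=1$ for (b).

**The hard distribution.** Let the bits $x^i_e$ be independent and equal to $1$ with probability $1/4$, as in Section B.1. Let the indices $i_t$ be independent and uniform. Draw each $\beta^t$ from the conditional distribution of $\beta$ given $x=x^{i_t}$. Let $q_t$ be the expected number of distance queries in round $t$.

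**The protocol.** Fix $t$. The public coins $R$ consist of the subsets, the pivots, the indices $i_1,\dots,i_t$ and the algorithm's random string.

Alice sets $x^{i_t}:=x$. She privately draws the other vectors $x^i$, and then $\beta^1,\dots,\beta^{t-1}$, as in the hard distribution. She runs the algorithm through the erasure of round $t$ and sends its memory state $\mathcal M$ to Bob.

Bob finishes the round with $\beta^t:=\beta$. By Lemma A.1, he can generate all remaining updates, and he knows all current distances except those that record the membership of a pivot. When the algorithm queries such a distance, he asks Alice, which costs $O(\log n)$ bits. Finally he announces the answer. Let $\Pi'$ be the part of the transcript after $\mathcal M$.

For every $(x,\beta)$, the simulated input is simple and independent of the algorithm's random string. So the error probability is at most $1/10$, and Lemma B.1 gives
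$$c_0|E|\le \mathrm I(x,\beta;\mathcal M\mid F,R)+\mathrm H(\Pi').\tag{6}$$
Under the distribution of Section B.1, the simulated play has exactly the hard distribution. We bound the two terms in turn.

**The memory.** Given $x$ and $R$, the state $\mathcal M$ is independent of $(\beta,F)$. Hence the first term is at most $\mathrm I(x,\beta,F;\mathcal M\mid R)=\mathrm I(x;\mathcal M\mid R)$.

Let $R'$ be $R$ without $i_t$. The tuple $(x^1,\dots,x^m,\mathcal M,R')$ is independent of $i_t$, and the vectors $x^i$ are independent given $R'$. Therefore
$$\mathrm I(x;\mathcal M\mid R)=\frac1m\sum_{i=1}^m\mathrm I(x^i;\mathcal M\mid R')\le\frac1m\,\mathrm I(x^1,\dots,x^m;\mathcal M\mid R')\le\frac Sm\le\frac{c_0|E|}2 .$$

**The queries.** Condition on the algorithm's input and random string, which fixes its queries. The pivot of $(e,i)$ is then uniform in $X_e\cap J_i$ if $x^i_e=1$, and uniform in $J_i\setminus X_e$ otherwise. The relevant set has at least $\ell$ elements, so each query hits a pivot with probability at most $1/\ell$. Entropy is at most the expected length of a prefix-free encoding, and so $\mathrm H(\Pi')=O\big((1+q_t/\ell)\log n\big)$.

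**Summing over rounds.** Inequality (6) now gives $q_t=\Omega(\ell|E|/\log n)$ for every $t$. Hence
$$\sum_{t=1}^Tq_t=\Omega\Big(\frac{D^*k^3n^2}{S\log n}\Big).$$
Substituting the two values of $D^*$ proves (a) and (b). □

## C THE CONDITIONAL LOWER BOUNDS

We use Lemma A.1 to answer $\mathrm{OuMv}_r$ queries, with plays that contain no insertions. To *reset* a game, we undo all memory writes made since preprocessing. This standard rollback costs no more than the play did.

For a randomized algorithm, we run $O(\log n)$ independent copies and take majority answers. When all answers are correct, the plays below are determined by the $\mathrm{OuMv}_r$ input alone. A union bound over these polynomially many plays shows that all answers are correct with high probability. We may assume $\epsilon<1$.

### C.1 Proofs of Theorem 1.4(a) and Corollary 1.5

Given $M\subseteq[m]^2$, take $n:=\lceil3m/c\rceil$, $K:=1$, $N:=m$ and $T:=\lfloor ck\rfloor$. Use $m$ *data columns* of height $1$ and $m$ *mask columns* of height $m$, and set $\theta:=m+1$.

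The set $X_{1,y}$ contains mask column $y$ and the data columns $x$ with $(y,x)\in M$. For a query $(U_1,U_2)$, let $V_1$ contain the mask columns in $U_1$ and the data columns in $U_2$. A score reaches $\theta$ exactly when the intersection contains both a mask column and a data column. So the answer is yes exactly when $U_1\times U_2$ meets $M$.

Apply the lazy case of Lemma A.1 and reset after every $T$ queries. Then $m$ queries need $O(m/k)$ plays. If each play takes $O(kn^{2-\epsilon})$ time, the total is $\tilde O(m^{3-\epsilon})$, contradicting the OMv hypothesis. This proves Theorem 1.4(a).

For Corollary 1.5, initialize the data structure on $C(s_1)$ after Step 1 of the first round. To answer a query, perform the $O(n)$ updates of Step 3, compare the best gain with $\tau_1$, and roll back. This is correct by Section A.5. It takes $\tilde O(m^{2-\epsilon})$ time per query, which is again a contradiction. □

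### C.2 Proof of Theorem 1.4(b)

**Parameters.** Let $\alpha:=\min\{1-\kappa,\nu\kappa\}$ and $\chi:=1+2\kappa+\alpha$. Then $kn\min\{n,k^{1+\nu}\}=\Theta(n^\chi)$. Suppose that total update time $O(n^{\chi-\epsilon})$ is possible.

Choose a large integer constant $L\ge11/\epsilon$, and set
$$a:=\lfloor\kappa L\rfloor-2\ge2,\qquad b:=\max\{0,\lfloor\alpha L\rfloor-2\},\qquad r:=2a+(L-1)+b .$$
Then $r\ge\chi L-10$. Given $M\subseteq[m]^r$, take $n:=m^L$, $K:=T:=m^a$ and $N:=m^{L-1}$.

**The games.** Write an element of $[m]^r$ as
$$(g,j,y,x)\in[m]^a\times[m]^a\times[m]^{L-1}\times[m]^b.$$
We create one game for each $g$. It has a data column of height $1$ for every $x\in[m]^b$, and a mask column of height $m^b$ for every $(i,v)\in[L-1]\times[m]$. Its target is $\theta:=(L-1)m^b+1$. The set $X_{j,y}$ contains the data columns $x$ with $(g,j,y,x)\in M$ and the $L-1$ mask columns $(i,y_i)$.

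Write an $\mathrm{OuMv}_r$ query as $U^g\times U^j\times U^y\times U^x$, where $U^y=\prod_iU^y_i$. For $j\notin U^j$, let $V_j:=\emptyset$. For $j\in U^j$, let $V_j$ contain the data columns in $U^x$ and the mask columns $(i,v)$ with $v\in U^y_i$.

All data columns together have height $m^b$. A score therefore reaches $\theta$ exactly when the intersection contains all $L-1$ mask columns of the set and at least one data column. Thus game $g$ answers yes exactly when $\{g\}\times U^j\times U^y\times U^x$ meets $M$.

**The conditions of Lemma A.1.** We have $K=T=O(k/m^2)$, $N=n/m$ and $D\le H=O(m^{b+1})$. Since $\kappa+\alpha\le1$, we get $a+b+1\le L-1$, and so $K(D+\log_2H)=O(n/m)$. Moreover,
$$k/K^{1-\nu}=\Omega\big(m^{\nu\kappa L+2(1-\nu)}\big).$$
If $\nu=0$, then $b=0$ and this bound is $\Omega(m^2)$. If $\nu>0$, then $b+1\le\nu\kappa L-1$ for large $L$. In both cases $H=o(k/K^{1-\nu})$. All size conditions therefore hold for large $m$.

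**Answering queries.** For each query, play one round in each game $g\in U^g$ in turn, stopping at the first yes. Reset a game whenever it answers yes or completes $T$ rounds. All earlier rounds of a play then have answer no, so every play is tame.

Consider $m^a$ queries. They use at most $m^{2a}$ rounds, so at most $m^a$ plays complete $T$ rounds. At most $m^a$ plays end with a yes, and at most $m^a$ remain unfinished. Each of these at most $3m^a$ plays takes time
$$O(n^{\chi-\epsilon}+Tn)=O\big(m^{r+10-\epsilon L}+m^{a+L}\big)=O(m^{r-1}).$$
Preprocessing is polynomial, and the total query time is $\tilde O(m^{a+r-1})$. This contradicts the $\mathrm{OuMv}_r$ hypothesis. □

## D A FASTER ALGORITHM FOR SMALL $k$

### D.1 The Algorithm

Let $\varepsilon:=\delta/k$. The algorithm starts from any solution and works in phases, during each of which $C$ is fixed.

At the start of a phase, let $\Phi:=\mathrm{cost}(C)$. Assign each point $p$ to a nearest center $x(p)$, and let $P_x$ be the cluster of $x$. Define
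$$s(p):=\frac{\mathrm{wt}(p)\varphi(p,x(p))}{\Phi}+\frac{\mathrm{wt}(p)}{\mathrm{wt}(P_{x(p)})},$$
so that $\sum_ps(p)=k+1$. Draw $m=\Theta(k\varepsilon^{-2}\log n)$ independent points with probabilities $s(p)/(k+1)$. Give each draw the weight $\mathrm{wt}(p)(k+1)/(m\,s(p))$, and merge repeated points into sample weights $\mathrm{wt}'$. Let $\mathrm{est}(C')$ be the cost of $C'$ on this sample under the current distances.

The algorithm maintains $\mathrm{cost}(C)$ exactly. At the start of the phase and after each update, it applies two tests:

1. If $\mathrm{cost}(C)\le\Phi/2$, it starts a new phase.
2. Otherwise, if some swap has $\mathrm{est}(C_{xy})\le(1-\varepsilon/2)\mathrm{cost}(C)$, it performs this swap and starts a new phase.

**Lemma D.1.** *With high probability, at all times in a phase, every $C'=C_{xy}$ satisfies*
$$|\mathrm{est}(C')-\mathrm{cost}(C')|\le\tfrac{\varepsilon}{20}\big(\Phi+\mathrm{cost}(C')\big).$$

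*Proof.* Fix $C'$ and a time no earlier than the start of the phase. The distances at this time do not depend on the sample. Put $\Psi:=\Phi+\mathrm{cost}(C')$ and $\Gamma:=(2\rho)^z$.

For $q\in P_x$ we have $\varphi(x,C')\le\Gamma(\varphi(q,x)+\varphi(q,C'))$. Distances have only decreased, so averaging over $P_x$ gives $\varphi(x,C')\le\Gamma\Psi/\mathrm{wt}(P_x)$. Hence
$$\mathrm{wt}(p)\varphi(p,C')\le\Gamma\,\mathrm{wt}(p)\big(\varphi(p,x(p))+\varphi(x(p),C')\big)\le\Gamma^2s(p)\Psi .$$

Thus $\mathrm{est}(C')$ is a sum of $m$ independent terms in $[0,\Gamma^2(k+1)\Psi/m]$, and its mean is $\mathrm{cost}(C')\le\Psi$. Bernstein's inequality bounds the failure probability by $2\exp(-\Omega(\varepsilon^2m/k))$. A union bound over $nk$ swaps and at most $n^2$ times finishes the proof. □

### D.2 Proof Completion of Theorem 1.6

**Correctness.** The second test is applied only when $\Phi<2\,\mathrm{cost}(C)$. If some swap has $\mathrm{cost}(C')\le(1-\varepsilon)\mathrm{cost}(C)$, then Lemma D.1 gives $\mathrm{est}(C')\le(1-0.85\varepsilon)\mathrm{cost}(C)$, and the test fires. So $C$ is stable whenever neither test fires.

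If a swap to $C'$ is performed, then $(1-\varepsilon/20)\mathrm{cost}(C')\le(1-0.4\varepsilon)\mathrm{cost}(C)$. This implies $\mathrm{cost}(C')\le(1-\varepsilon/3)\mathrm{cost}(C)$. Costs are polynomially bounded positive integers, so there are $O(k\log n)$ phases.

**Data structure.** For a sampled point $p$, let $f_1(p)\le f_2(p)$ be its two smallest values of $\varphi$ to centers, maintained in a heap. Let $c_1(p)$ be a center attaining $f_1(p)$. Following Schubert & Rousseeuw (2021), write $\mathrm{est}(C_{xy})=Q_1(y)+Q_2(x,y)$, where
$$Q_1(y):=\sum_p\mathrm{wt}'(p)\min\{f_1(p),\varphi(p,y)\},$$
$$Q_2(x,y):=\sum_{p:\,c_1(p)=x}\mathrm{wt}'(p)\big(\min\{f_2(p),\varphi(p,y)\}-\min\{f_1(p),\varphi(p,y)\}\big).$$

Keep a heap on $Q_2(\cdot,y)$ for each $y$, and one heap on the values $Q_1(y)+\min_xQ_2(x,y)$. These structures use $O(nk)$ words and are built in $\tilde O(nm)$ time per phase.

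**Total time.** A decrease between a sampled point and a non-center changes $O(1)$ entries. A decrease between a sampled point $p$ and a center changes entries only if $f_1(p)$ or $f_2(p)$ falls. Since $\varphi$ takes at most four nonzero values, this happens $O(1)$ times per point and phase. Each time, we replace the contribution of $p$ in $\tilde O(n)$ time.

Maintaining $\mathrm{cost}(C)$ takes $O(1)$ time per update. So each update costs $O(\log n)$, and each phase costs a further $\tilde O(nm)=\tilde O(nk^3)$. There are at most $n^2$ updates and $O(k\log n)$ phases, which gives $\tilde O(n^2+nk^4)$ in total. □
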